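# On the Exact Le Cam Deficiency over Ellipsoids

Claude

*Autonomous unpublished manuscript*

Two Gaussian experiments with a common parameter in an ellipsoid are compared with respect to all decision problems at once. If no single direction dominates, Le Cam's deficiency is asymptotically equal to $2\Phi(\Lambda/2)-1$, where $\Lambda^2$ is a minimax filtering risk at doubled noise variance, and a linear randomization is asymptotically optimal. The two information operators need not commute. For $l_p$-bodies with $p>2$ and for hyperrectangles the formula holds with a penalized nonlinear risk. We also find the exact value of additional observations in nonparametric models, and the sharp constant in the equivalence of regression and white noise.

Key words: Le Cam deficiency, ellipsoid, Pinsker's constant, additional observations, asymptotic equivalence.

## 1 Introduction

Pinsker [14] determined the exact asymptotics of the quadratic minimax risk in the model

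$$Y_k=\theta_k+\epsilon\sigma_k\xi_k,\quad k=1,2,\dots,\qquad \sum_k a_k^2\theta_k^2\le Q, \tag{1}$$

where the $\xi_k$ are independent standard normal and $0<a_k\to\infty$. Belitser and Levit [2] followed the dependence of this risk on the variances $\sigma_k^2$ up to the second order.

Such results tell what a change of the variances is worth in one decision problem. Its worth in all problems is measured by Le Cam's deficiency. For experiments $\mathcal E=\{P_\theta\}$ and $\mathcal F=\{Q_\theta\}$, $\theta\in\Theta$, this is

$$\delta=\delta(\mathcal E,\mathcal F)=\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(KP_\theta,Q_\theta), \tag{2}$$

where $K$ runs over Markov kernels and $\mathrm{TV}(P,Q)=\sup_D|P(D)-Q(D)|$. It is the largest amount by which passing from $\mathcal E$ to $\mathcal F$ can lower a Bayes risk with loss in $[0,1]$; see [19].

When $\Theta$ is a linear space, Gaussian deficiencies can be computed by invariance [10], [18], [19]. Le Cam [11] asked how much information is contained in $m$ additional observations. Mammen [12] studied this for parametric models, and orders of magnitude for many high-dimensional models are found in [1], under the name of sample amplification. For smoothness classes there are upper bounds [3], [13], [16], [17], nonequivalence theorems [4], and in some cases matching orders [15]. To our knowledge, the exact asymptotics of a deficiency over such a class has not been obtained before.

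We prove the analogue of Pinsker's theorem for (2). Here is its simplest case. Let $\mathcal E_n$ be model (1) with $\sigma_k=1$ and $\epsilon^2=1/n$, and let $r_n$ be its quadratic minimax risk. Then for every ellipsoid (1), as $n\to\infty$ and uniformly in $m\ge1$,

$$\delta(\mathcal E_n,\mathcal E_{n+m})=\Big(2\Phi\Big(\frac m4\sqrt{\frac{r_{n/2}}{n}}\Big)-1\Big)(1+o(1)), \tag{3}$$

where $\Phi$ is the standard normal distribution function. So the minimax risk at *half* the sample size gives the value of additional data for all decision problems together. The error in (3) is relative, and the formula is informative even for $m=1$.

The main result, Theorem 3, treats arbitrary pairs of linear Gaussian experiments. The difficulty is the lower bound, which must hold for all kernels, with an error small compared with a deficiency that may vanish arbitrarily fast. Theorem 2 provides such a bound.

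## 2 Minimax linear randomization

Let $A,B$ be compact operators from a separable real Hilbert space into $l_2$. The experiments $\mathcal E$ and $\mathcal F$ consist in observing, respectively,

$$Y=A\theta+\xi,\qquad Z=B\theta+\zeta,\qquad \theta\in\Theta=\{\|\theta\|\le1\}, \tag{4}$$

where $\xi,\zeta$ have independent standard normal coordinates. The shape of the ellipsoid is absorbed into $A$ and $B$. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Put $\Psi(x)=2\Phi(x/2)-1$ and

$$\Lambda^2=\inf_{\|C\|\le1}\ \inf_X\ \big\{\|B-(C+X)A\|^2+2\|X\|_2^2\big\}. \tag{5}$$

The signal $CA\theta$ in standard noise can be produced from $Y$ without error. The inner infimum in (5) is the minimax linear risk of estimating the missing part $(B-CA)\theta$ from $A\theta+\sqrt2\,\xi$.

**Theorem 1.** *Let $\Lambda>0$. There exist a contraction $C$, an operator $X$ of finite rank, and an operator $T\ge0$ of finite rank and trace one, such that, with $R=B-(C+X)A$ and $\rho=\|R\|>0$,*

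$$R^*RT=\rho^2T,\qquad 2X=RTA^*,\qquad Cu_k'=u_k,\quad C^*u_k=u_k'. \tag{6}$$

*Here $X=\sum_k\nu_k\langle\cdot,u_k'\rangle u_k$, $\nu_k>0$, is a singular value decomposition. For any such triple, $\Lambda^2=\rho^2+2\sum\nu_k^2$. If $N=\sum\nu_k\langle\cdot,u_k\rangle u_k$ and $\xi'$ is an independent copy of $\xi$, then*

$$\tilde Z=(C+X)Y+(I-CC^*)^{1/2}\xi' \tag{7}$$

*has the law of $B\theta-R\theta+(I+N)\xi$.*

*Proof.* Consider $\operatorname{tr}(RTR^*)+2\|X\|_2^2$ for $\|C\|\le1$, $\|X\|_2\le\|B\|$ and $T\ge0$, $\operatorname{tr}T\le1$. It is convex and weakly lower semicontinuous in $(C,X)$. Since $R$ is compact, it is affine and weak* continuous in $T$. Both domains are compact in these topologies, so there is a saddle point [8]. Its value is $\Lambda^2\le\|B\|^2$, and hence the bound on $X$ is not active.

Stationarity in $X$ gives $2X=RTA^*$. Thus $\rho>0$, since otherwise $\Lambda=0$. Maximality in $T$ gives $\operatorname{tr}T=1$ and $R^*RT=\rho^2T$, so $T$ and $X$ have finite rank. Minimality in $C$ means that $C$ maximizes $\operatorname{tr}(X^*C)=\sum\nu_k\langle Cu_k',u_k\rangle$ among contractions, which is the last part of (6). Conversely, by convexity, (6) implies the saddle point property.

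Finally, $C+X=(I+N)C$ and $CC^*N=N$. The covariance of $\tilde Z$ is therefore $(I+N)CC^*(I+N)+I-CC^*=(I+N)^2$. □

Upper bounds that combine a bias term with a Hilbert–Schmidt term appear in [16, Theorem 3.1].

**Remark 1.** Compare two models (1) with standard deviations $\epsilon\sigma_k$ and $\epsilon\sigma_k'$. Put $\tau_k=\sqrt Q/(\epsilon a_k\sigma_k)$ and $h_k=\sigma_k/\sigma_k'-1$. After rescaling,

$$Y_k=\theta_k+\xi_k,\qquad Z_k=(1+h_k)\theta_k+\zeta_k, \tag{8}$$

with $\sum\theta_k^2/\tau_k^2\le1$. This is (4) with $A=\operatorname{diag}(\tau_k)$ and $B=\operatorname{diag}((1+h_k)\tau_k)$. We assume that these entries tend to zero and that some $h_k>0$.

Let $\nu_k=(h_k-\rho/\tau_k)_+$, where $\rho$ is the root of $2\sum\nu_k/\tau_k=\rho$. The diagonal operators $C,X,T$ with entries $\min(1,1+h_k)$, $\nu_k$, $2\nu_k/(\rho\tau_k)$ satisfy (6). Hence

$$\Lambda^2=2\sum_kh_k\nu_k=\sup\Big\{\sum_k(h_k)_+^2\,\frac{2t_k^2}{2+t_k^2}:\ \sum_k\frac{t_k^2}{\tau_k^2}\le1\Big\}. \tag{9}$$

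The second equality is Pinsker's formula [2, Theorem 1] for the noise variances $2h_k^2$ and semi-axes $h_k\tau_k$, taken over the indices with $h_k>0$.

## 3 Asymptotically optimal randomization

We begin with a lower bound for general experiments. Let $P_\theta,Q_\theta$ be laws on a Euclidean space, with a jointly measurable density $L=dQ_\theta/dP_\theta$. Let $\pi$ be a prior, which may put mass outside $\Theta$. The symbol $\mathbf E$ refers to $\theta\sim\pi$ and $Y\sim P_\theta$, and $1_\Theta$ is the indicator of $\theta\in\Theta$. The proofs for this Section are in the Appendix.

**Theorem 2.** *Let a measurable function $S$ and a number $\kappa>0$ satisfy*

$$\mathbf E\big[\exp\{(S(\theta,z)-S(\theta,y))/\kappa\}\,\big|\,Y=y\big]\le1\quad\text{for all }y,z. \tag{10}$$

*Then, for every nondecreasing $\psi:\mathbb R\to[0,1]$ with Lipschitz constant $\ell$,*

$$\delta\ge\mathbf E\big[1_\Theta\,\psi(S(\theta,Y))(L-1)\big]-\big(\ell\kappa\,\mathbf E[1_\Theta(L-1)^2]\big)^{1/2}. \tag{11}$$

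Both terms in (11) scale with $L-1$, and there is no additive charge for the prior mass outside $\Theta$. This is what yields relative errors.

Bounding a deficiency by a difference of Bayes risks is standard [4], [15]. Inequality (10) is a posterior form of the central condition of learning theory [7]. When $S$ is the log posterior density, it is the inequality behind information spectrum converses [20].

From now on we consider sequences of problems, in which all quantities may vary. The relation $a\sim b$ means $a/b\to1$.

**Theorem 3.** *In model (4), let $\Lambda>0$ be bounded, and suppose that*

$$\|B\theta\|\le(1+h)\|A\theta\|,\qquad 0\le h=o(\Lambda), \tag{12}$$

*for all $\theta$, or only for all $\theta$ in the range of $T$. Then*

$$\delta\sim\Psi(\Lambda)=2\Phi(\Lambda/2)-1,$$

*and the linear randomization (7) attains this value asymptotically.*

**Corollary 1.** *In the setting of Remark 1, if $\max\{h_k:\nu_k>0\}=o(\Lambda)$, then $\delta\sim\Psi(\Lambda)$, whether or not $\Lambda$ is bounded.*

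Condition (12) typically fails when the difference between the experiments lies in directions with a very weak signal. The next nonasymptotic bounds are sharp in that situation.

**Proposition 1.** *In model (4), let $\omega=\sup_{\theta\in\Theta}(\|B\theta\|-\|A\theta\|)$. Then*

$$\sup_{\theta\in\Theta}\big\{\Phi(\|B\theta\|)-\Phi(\|A\theta\|)\big\}\le\delta\le\Psi(\omega).$$

We now leave the ellipsoids. Consider (8) with $0\le h_k\le h$ on the set

$$\Theta_p=\{\theta:\ \|(\theta_k/\tau_k)\|_{l_p}\le1\},\qquad 2<p\le\infty .$$

For scalar $\theta$ and standard normal $\xi$, define the penalized risk of a locally absolutely continuous estimator $v$ by

$$J(v,\theta)=\mathbf E\big[(v(\theta+\xi)-\theta)^2+v'(\theta+\xi)^2\big].$$

Put $J(\pi)=\inf_v\int J(v,\theta)\,d\pi$ and

$$J_p(t)=\sup\{J(\pi):\ \|\theta\|_{L_p(\pi)}\le |t|\},\qquad \Lambda_p^2=\sup_{t\in\Theta_p}\sum_kh_k^2J_p(t_k). \tag{13}$$

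Without the derivative term, these are the minimax Bayes quantities of [5], [6].

**Theorem 4.** *Let $p\in(2,\infty]$ be fixed. If $0<\Lambda_p<\infty$ and $h=o(\Lambda_p)$, then the deficiency over $\Theta_p$ satisfies $\delta\sim\Psi(\Lambda_p)$.*

**Remark 2.** Linear estimators give $J_p(t)\le2t^2/(2+t^2)$, the function in (9). For $p>2$ and $t>0$ this inequality is strict. Indeed, by weak compactness some $\pi$ attains $J_p(t)$. Equality would force $\int\theta^2d\pi=t^2$, so that $|\theta|=t$ almost surely. It would also make a nonzero linear $v$ optimal for $\pi$. By equation (20) below, the posterior mean would then be linear and nonzero, whereas it is bounded. So among the bodies with $p\ge2$, the linear formula (9) is special to ellipsoids.

**Remark 3.** Condition (12) cannot be dropped. In dimension one, let $A\to\infty$, $B=(1+h)A$ and $h\to0$. Then $\Psi(\Lambda)\sim h/\sqrt\pi$, while the map $Y\mapsto(1+h)Y$ shows that $\delta\le h\sqrt{2/(\pi e)}\,(1+o(1))$. We claim no exact formula between the regimes of Theorem 3 and Proposition 1, nor for $p<2$.

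## 4 Examples

**Example 1: additional observations.** Replace $\epsilon^2=1/n$ in (1) by $1/(n+m)$, so that $h_k=h=\sqrt{1+m/n}-1$.

First let $\sigma_k=1$. By (9), $\Lambda^2/(nh^2)$ is the minimax linear risk at $\epsilon^2=2/n$. By Pinsker's theorem this is asymptotic to $r_{n/2}$. The ellipsoid is infinite-dimensional, so (9) gives $\Lambda/h\to\infty$, and Corollary 1 applies. If $m/n\to0$, then $h\sim m/(2n)$. If $m/n$ stays away from zero, both sides of (3) tend to one. This proves (3).

For general $\sigma_k$, only the products $a_k\sigma_k$ matter. We use the risks computed in [2, Examples 1 and 4].

- Case $a_k\sigma_k=k^\alpha$, $\alpha>0$. Then
$$\Lambda^2\sim h^2K_\alpha(nQ)^{\frac1{2\alpha+1}},\qquad K_\alpha=(2\alpha+1)^{\frac1{2\alpha+1}}\Big(\frac{2\alpha}{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}. \tag{14}$$
For $m\sim t\,n^{(4\alpha+1)/(4\alpha+2)}$ the deficiency tends to $\Psi\big(\tfrac t2K_\alpha^{1/2}Q^{1/(4\alpha+2)}\big)$.

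- Case $a_k\sigma_k=e^{\beta k}$, $\beta>0$. Then $\Lambda^2\sim h^2\beta^{-1}\log n$. For $m=1$ we get $\delta\sim n^{-1}\sqrt{\log n/(8\pi\beta)}$.

**Example 2: Le Cam's question for densities.** Let $\varphi_0=1,\varphi_1,\dots$ be the trigonometric basis on $[0,1]$, and let $\alpha>1$. Consider the densities $g^2$ such that $g=\sum_{k\ge0}\theta_k\varphi_k\ge1/2$ and $\sum k^{2\alpha}\theta_k^2\le Q$. If $m\sim t\,n^{(4\alpha+1)/(4\alpha+2)}$, the deficiency of an i.i.d. sample of size $n$ with respect to one of size $n+m$ tends to

$$\Psi\big(\tfrac t2K_\alpha^{1/2}(4Q)^{1/(4\alpha+2)}\big).$$

Indeed, these densities are bounded below and lie in a Hölder ball of exponent greater than $1/2$. By [13], the sample of size $n$ is then at Le Cam distance $o(1)$ from the observations $\theta_k+(4n)^{-1/2}\xi_k$, $k\ge0$.

For the upper bound, apply Example 1 to the coordinates $k\ge1$. Leaving coordinate $0$ unchanged costs $O(m/n)$.

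For the lower bound, set $\theta_k=0$ for $1\le k\le k_n=n^{1/(2\alpha+1)}/\log n$, and let $\theta_0=(1-\sum_{k\ge1}\theta_k^2)^{1/2}$. Uniformly over the remaining ellipsoid, $\|g-1\|_\infty\to0$ and $\sqrt n(1-\theta_0)\to0$. So these $g$ belong to the class, and coordinate $0$ may be discarded at cost $o(1)$. Deleting $k_n$ coordinates changes $\Lambda^2/h^2$ in (9) by at most $2k_n$, which is negligible.

**Example 3: a variable noise level.** On $[0,1]$, compare

$$dY=f\,dx+n^{-1/2}dW,\qquad dZ=(1+\eta g)f\,dx+n^{-1/2}dW,$$

over the class $\int(f^2+(f^{(\alpha)})^2)\le Q$. Here $\alpha\ge1$ is an integer, $g$ is continuous, $\max g>0$, and $0<\eta\to0$. The operators do not commute in general. As $n\to\infty$,

$$\delta\sim\Psi(\Lambda_*),\qquad \Lambda_*^2=\eta^2K_\alpha(nQ)^{\frac1{2\alpha+1}}\Big(\frac1\pi\int_0^1g_+^{2+1/\alpha}dx\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

The deficiency is monotone in $g$, so it suffices to treat $g$ equal to $g_j$ on intervals of lengths $l_j$. It is also monotone in the class. We shrink the class by imposing Dirichlet conditions at the endpoints of these intervals, and enlarge it by dropping all matching conditions there.

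Both resulting problems are diagonal. The semi-axes on the $j$-th interval are $\sqrt{nQ}\,(\pi k/l_j)^{-\alpha}(1+o(1))$ as $k\to\infty$. By (9) and (14), in both problems

$$\Lambda^2\sim\max_{\sum Q_j=Q}\ \sum_j\eta^2(g_j)_+^2K_\alpha\big(nQ_j(l_j/\pi)^{2\alpha}\big)^{\frac1{2\alpha+1}}.$$

By Hölder's inequality this maximum equals $\Lambda_*^2$. Now apply Corollary 1.

**Example 4: hyperrectangles.** Take $\sigma_k=1$ in Example 1, and replace the ellipsoid by $|\theta_k|\le\sqrt Q\,k^{-\alpha-1/2}$, $\alpha>0$. Theorem 4 gives $\delta\sim\Psi(\Lambda_\infty)$, and a Riemann sum gives

$$\Lambda_\infty^2\sim h^2(nQ)^{\frac1{2\alpha+1}}\int_0^\infty J_\infty(x^{-\alpha-1/2})\,dx .$$

**Example 5: the constant in the Brown–Low theorem.** Let $f=\sum_{k\in\mathbb Z}\theta_ke^{2\pi ikx}$ be real, with $\sum\max(1,|k|)^{2\alpha}|\theta_k|^2\le Q$ and $\alpha\ge1$. Let $\mathcal E$ be the regression $Y_i=f(i/n)+\xi_i$, $1\le i\le n$, and let $\mathcal F$ be the model $dZ=f\,dx+n^{-1/2}dW$. These experiments are asymptotically equivalent [3], at distance $O(n^{1/2-\alpha})$ [17], [16]. We show that

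$$\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}\sim2^\alpha\sqrt{\frac Q{2\pi}}\;n^{1/2-\alpha}. \tag{15}$$

For the lower bound, put $j=\lceil n/2\rceil-1$. The function $\cos2\pi jx-\cos2\pi(n-j)x$ vanishes on the grid. Use its largest admissible multiple in Proposition 1.

For the upper bound, fix a residue $j$ modulo $n$ with $x=j/n\in[-\frac12,\frac12]$. By symmetry let $x\ge0$. Put

$$u_l=\theta_{j+ln},\quad U=\sum_lu_l,\quad b_l=(2|x+l|)^{2\alpha},\quad |u|_b^2=\sum_lb_l|u_l|^2 .$$

We claim that

$$\big|\,\|u\|-|U|\,\big|\le|u|_b. \tag{16}$$

Now $\|Af\|^2$ and $\|Bf\|^2$ are the sums over residues of $n|U|^2$ and $n\|u\|^2$. So (16) gives $\big|\|Bf\|-\|Af\|\big|\le2^\alpha\sqrt Q\,n^{1/2-\alpha}$, and (15) follows from Proposition 1.

The inequality $\|u\|\le|U|+|u|_b$ is equivalent to $\|u\|^2\le|U|^2/(1-t)+|u|_b^2/t$ for all $0<t<1$. Since $b_l\ge1$ for $l\ne0$, this is clear when $t\le b_0$. For $t>b_0$, apply the Cauchy–Schwarz inequality to $u_0=U-\sum_{l\ne0}u_l$. It then suffices to have

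$$\sum_{l\ne0}\frac1{b_l-t}\le1+\frac{b_0}{t(t-b_0)} .$$

The left side increases in $t$ and the right side decreases, so we need only $\sum_{l\ne0}(b_l-1)^{-1}\le(1-b_0)^{-1}$. For $\alpha=1$ this is an equality, because $\sum_l(4(x+l)^2-1)^{-1}$ telescopes to zero. For $\alpha>1$ it then follows from $b^\alpha-1\ge\alpha(b-1)$, $b\ge0$.

In the other direction,

$$|U|-\|u\|\le\min(|u_0|,|u_{-1}|)+\sum_{l\ne0,-1}|u_l|\le|u|_b\Big(\frac1{b_0+b_{-1}}+\sum_{l\ne0,-1}\frac1{b_l}\Big)^{1/2}.$$

Both terms in the bracket are largest at $\alpha=1$. In that case the first is at most $2/5$ on $[0,\frac14]$ and at most $1/2$ on $[\frac14,\frac12]$. The second is convex and symmetric about $x=\frac12$, hence decreasing on $[0,\frac12]$. It equals $\pi^2/12-1/4<3/5$ at $x=0$, and $\pi^2/2-40/9<1/2$ at $x=\frac14$. So the bracket is less than one, and (16) is proved.

## 5 Appendix: Proofs

*Proof of Theorem 2.* Put $g(\theta,z)=1_\Theta\,\psi(S(\theta,z))$. Choose a measurable rule $z^*$ that maximizes $\mathbf Eg(\theta,z^*(Y))$ up to $\varepsilon$. Randomized rules have the same supremum. For any kernel $K$, applying $K$ and then $z^*$ is such a rule. Since $0\le g\le1_\Theta$, definition (2) gives

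$$\mathbf E[g(\theta,z^*(Y))L]\le\mathbf Eg(\theta,z^*(Y))+\varepsilon+\delta .$$

Let $D=g(\theta,z^*(Y))-g(\theta,Y)$. The choice of $z^*$ gives $\mathbf ED\ge-\varepsilon$. From (10) and $x_+\le\kappa e^{x/\kappa-1}$ we get $\mathbf ED_+\le\ell\kappa/e$. Therefore

$$\mathbf ED^2\le\mathbf E|D|=2\mathbf ED_+-\mathbf ED\le\ell\kappa+\varepsilon .$$

The first display says that $\delta+\varepsilon\ge\mathbf E[g(\theta,Y)(L-1)]+\mathbf E[D(L-1)]$. Apply the Cauchy–Schwarz inequality to the last term, noting that $D=0$ outside $\Theta$, and let $\varepsilon\to0$. □

The next two lemmas serve for both Theorem 3 and Theorem 4. In them $\Lambda$ is any bounded positive sequence. We pass to subsequences freely. Note that $\Psi$ is concave on $[0,\infty)$, and that $\Psi(\Lambda)$ is of order $\Lambda$.

**Lemma 1.** *Let $F_k\in C^1(\mathbb R)$, $b_k=F_k(0)$ and $|F_k'|\le\nu_k$. Suppose that $\nu=\sup\nu_k=o(\Lambda)$ and $\sum(b_k^2+\nu_k^2)=O(\Lambda^2)$. With $F_k,F_k'$ evaluated at $\xi_k$, put*

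$$L=\prod_k(1-F_k')e^{\xi_kF_k-F_k^2/2},\qquad U=\sum_k(\xi_kF_k-F_k'),\qquad \sigma^2=\sum_k\mathbf E(F_k^2+F_k'^2).$$

*Then $\mathbf E(L-1)^2=O(\Lambda^2)$, $\log L=U-\sigma^2/2+o_P(\Lambda)$, and $U/\Lambda$ is asymptotically centred normal with variance $\sigma^2/\Lambda^2$. The total variation distance between the laws of $(\xi_k-F_k(\xi_k))$ and $(\xi_k)$ is $\Psi(\sigma)+o(\Lambda)$.*

*Proof.* We may assume $\nu\le1/8$. The $k$-th factor $L_k$ is the density, relative to the standard normal law, of the solution $x$ of $x-F_k(x)=\zeta_k$. So $\mathbf EL_k=1$. We have

$$|L_k-1|\le|\log L_k|\max(1,L_k),\qquad |\log L_k|=O\big((|b_k|+\nu_k)(1+\xi_k^2)\big),\qquad L_k\le2e^{|b_k\xi_k|+\xi_k^2/8}.$$

Hence $\mathbf E(L_k-1)^2=O(b_k^2+\nu_k^2)$. The product therefore converges in $L_2$, and $\mathbf E(L-1)^2=O(\Lambda^2)$.

Let $U_k=\xi_kF_k-F_k'$. Gaussian integration by parts gives $\mathbf EU_k=0$ and $\mathbf EU_k^2=\mathbf E(F_k^2+F_k'^2)$. Also

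$$\log L_k=U_k-\tfrac12(F_k^2+F_k'^2)+O(\nu_k^3),\qquad \mathbf{Var}(F_k^2+F_k'^2)=O\big(\nu_k^2(b_k^2+\nu_k^2)\big).$$

Summing gives the expansion of $\log L$.

Next, $|U_k-b_k\xi_k|\le\nu_k(1+\xi_k^2)$. If $\nu=0$, then $U$ is normal. Otherwise there are $O(\Lambda/\nu)$ indices with $b_k^2>\nu\Lambda$. Replacing their $U_k$ by $b_k\xi_k$ makes a mean square error $O(\nu\Lambda)=o(\Lambda^2)$. The other indices have $\sum\mathbf E|U_k|^3=o(\Lambda^3)$, so Lyapunov's theorem gives asymptotic normality.

The maps $x-F_k(x)$ are bijections, so the distance in question is $\frac12\mathbf E|L-1|$. Suppose that $\Lambda\to\Lambda_0$ and $\sigma/\Lambda\to c$. Then $(L-1)/\Lambda$ is bounded in $L_2$. It converges in law to $(e^{c\Lambda_0\xi_1-c^2\Lambda_0^2/2}-1)/\Lambda_0$, read as $c\xi_1$ if $\Lambda_0=0$. Half the absolute mean of this limit is $\lim\Psi(\sigma)/\Lambda$. □

**Lemma 2.** *In the setting of Theorem 2, let $\kappa\to0$, $\pi(\Theta)\to1$ and $\mathbf E1_\Theta(L-1)^2=O(\Lambda^2)$. Suppose that $(S(\theta,Y),W)$ converges in law to a centred normal pair $(S_0,W_0)$ with $\mathbf ES_0W_0>0$, and that*

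$$\log L=\Lambda W-\tfrac12\Lambda^2\,\mathbf EW_0^2+o_P(\Lambda).$$

*Then $\delta\ge\Psi(c\Lambda)-o(\Lambda)$, where $c=\mathbf ES_0W_0/(\mathbf ES_0^2)^{1/2}$.*

*Proof.* Rescale $S$ so that $\mathbf ES_0^2=1$, and let $\Lambda\to\Lambda_0$. For fixed $\psi$ the second term in (11) is $o(\Lambda)$. By uniform integrability and the Gaussian change of measure,

$$\liminf\delta/\Lambda\ge\Lambda_0^{-1}\,\mathbf E[\psi(S_0+c\Lambda_0)-\psi(S_0)].$$

If $\Lambda_0=0$, the right side is replaced by $c\,\mathbf ES_0\psi(S_0)$. Let $\psi$ tend to the indicator of $(c\Lambda_0/2,\infty)$. The right side then tends to $\Psi(c\Lambda_0)/\Lambda_0$, or to $c/\sqrt{2\pi}$ respectively. □

*Proof of Theorem 3.*

*Step 1: reduction to the range of $T$.* Call this range $H_0$. By (6), $R/\rho$ is isometric on $H_0$. If $\theta\in H_0$ and $A\theta=0$, then (12) gives $B\theta=0$, so $R\theta=0$ and $\theta=0$. Thus $A$ is injective on $H_0$. It now follows from $2X=RTA^*$ that $(u_k)$ is a basis of $RH_0$ and $(u_k')$ is a basis of $AH_0$.

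Choose the orthonormal basis $(e_k)$ of $H_0$ with $Re_k=\rho u_k$. Let $A_0$ be the invertible matrix of $A$ in the bases $(e_k)$, $(u_k')$. We regard $T$ as a matrix in the basis $(e_k)$ and put $N=\operatorname{diag}(\nu_k)$. For $\theta\in H_0$, let $Y_0=(\langle Y,u_k'\rangle)$ and $Z_0=(\langle Z,u_k\rangle)$. Then $Y_0$ is sufficient in $\mathcal E$, and (6) gives, with finite-dimensional standard normal $\xi,\zeta$,

$$Y_0=A_0\theta+\xi,\qquad Z_0=(I+N)A_0\theta+\rho\theta+\zeta,\qquad \rho A_0T=2N. \tag{17}$$

By (12), the matrix $I+N+\rho A_0^{-1}=I+N+\frac12\rho^2TN^{-1}$ has norm at most $1+h$. It is similar to the symmetric matrix $I+N+\frac12\rho^2N^{-1/2}TN^{-1/2}$. The eigenvalues of the latter are therefore at most $1+h$, that is,

$$N^2+\tfrac12\rho^2T\le hN. \tag{18}$$

In particular $\|N\|\le h$ and $\rho^2\|T\|\le2h^2$.

*Step 2: upper bound.* Take any sequence of points $\theta\in\Theta$, and complete $(u_k)$ to an orthonormal basis. By Theorem 1, $\tilde Z-B\theta$ has the law of $\xi-F(\xi)$, where $F(x)=R\theta-Nx$ acts coordinatewise. Lemma 1 applies, since $\|N\|\le h=o(\Lambda)$. Here $\sigma^2=\|R\theta\|^2+2\sum\nu_k^2\le\Lambda^2$. So the error of (7) is at most $\Psi(\Lambda)+o(\Lambda)$, uniformly on $\Theta$.

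*Step 3: verification of (10).* The deficiency does not increase if we restrict $\theta$ to $H_0$, replace $Y$ by $Y_0$, and replace $Z$ by $(I+N)^{-1}Z_0$. By (17), the likelihood ratio for this pair is the $L$ of Lemma 1 with $F_k(x)=\rho\theta_k-\nu_kx$.

As in [14] and [2], we shrink the Gaussian prior. Let $\theta$ be centred normal with covariance $\lambda T$, where $0<\lambda\le1$ is chosen below. Define

$$\Lambda S(\theta,z)=\frac\rho\lambda\langle\theta,z-A_0\theta\rangle-\langle z-A_0\theta,N(z-A_0\theta)\rangle+\operatorname{tr}N .$$

Then, for every vector $x$,

$$\Lambda\big(S(\theta,Y_0+x)-S(\theta,Y_0)\big)=\langle x,V\rangle-\langle x,Nx\rangle,\qquad V=\frac\rho\lambda\theta-2N\xi .$$

By (17), $\mathbf EVY_0^\top=\rho TA_0^\top-2N=0$. So the Gaussian vector $V$ is independent of $Y_0$. By (18), its covariance satisfies

$$\rho^2T/\lambda+4N^2\le4hN/\lambda=2\kappa\Lambda N,\qquad\text{where }\kappa=\frac{2h}{\lambda\Lambda}.$$

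Consequently $\mathbf E\exp\{\langle x,V\rangle/(\kappa\Lambda)\}\le\exp\{\langle x,Nx\rangle/(\kappa\Lambda)\}$, which is (10).

*Step 4: lower bound.* We may assume that $\beta=\rho/\Lambda\in(0,1]$ converges.

- If the limit is positive, then $\|T\|\le2h^2/\rho^2\to0$. Take $\lambda=1-\|T\|^{1/4}$. The variable $\|\theta\|^2$ has mean $\lambda$ and variance at most $2\|T\|$. So $\pi(\Theta)\to1$, and $\|\theta\|^2\to1$ in probability.
- If the limit is zero, take $\lambda=\beta+\sqrt{h/\Lambda}$. Then $\pi(\Theta)\ge1-\lambda\to1$.

In both cases $\kappa\to0$ and $\beta^2(1-\lambda)^2/\lambda\to0$. Also, the quantity $\sigma^2$ of Lemma 1 satisfies $\sigma^2/\Lambda^2=1-\beta^2(1-\|\theta\|^2)\to1$ in probability.

Apply Lemma 1 conditionally on $\theta\in\Theta$. Its conclusions are uniform in such $\theta$, since they hold along every sequence. We obtain that $\mathbf E1_\Theta(L-1)^2=O(\Lambda^2)$, that $W=U/\Lambda$ is asymptotically standard normal, and that $\log L=\Lambda W-\Lambda^2/2+o_P(\Lambda)$. Finally,

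$$S(\theta,Y_0)-W=\beta(\lambda^{-1}-1)\langle\theta,\xi\rangle$$

has second moment $\beta^2(1-\lambda)^2/\lambda\to0$. Lemma 2 applies with $c=1$ and gives $\delta\ge\Psi(\Lambda)-o(\Lambda)$. □

*Proof of Corollary 1.* For bounded $\Lambda$ this is Theorem 3. Let $\Lambda\to\infty$ and fix $M>0$. Multiply the positive $h_k$ by $M/\Lambda$. The new $Z$ can be obtained from the old one by adding noise and rescaling, so $\delta$ does not increase. The new value of $\Lambda$ is $M$, and the hypothesis is preserved. Hence $\liminf\delta\ge\Psi(M)$. Now let $M\to\infty$. □

*Proof of Proposition 1.* In deciding between equally likely $\theta$ and $-\theta$, the best probabilities of success are $\Phi(\|A\theta\|)$ and $\Phi(\|B\theta\|)$. This gives the lower bound.

For the upper bound, let $\rho=\min_{\|C\|\le1}\|B-CA\|$. The map (7) with $X=0$ has error $\Psi(\rho)$. It remains to prove $\rho\le\omega$, and we may assume $\rho>0$.

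Repeat the proof of Theorem 1 with $X$ fixed at zero. It gives $R=B-CA$ of norm $\rho$, and $T$ of finite rank and trace one, such that

$$R^*RT=\rho^2T,\qquad \operatorname{tr}(CATR^*)=\|ATR^*\|_1=\rho\|AT\|_1 .$$

Hence $\rho\|BT\|_1\ge\operatorname{tr}(BTR^*)=\rho^2+\rho\|AT\|_1$.

We now use the construction of Fuchs and Caves [9]. On the range of $T$ put $G=T^{-1/2}(TA^*AT)^{1/2}T^{-1/2}$, so that $GTG=T^{1/2}A^*AT^{1/2}$. Let $e_i$ be orthonormal eigenvectors of $G$, with eigenvalues $g_i\ge0$, and put $\theta_i=T^{1/2}e_i$. Then

$$T=\sum_i\langle\cdot,\theta_i\rangle\theta_i,\qquad \|A\theta_i\|=g_i\|\theta_i\|,\qquad \sum_i\|A\theta_i\|\|\theta_i\|=\operatorname{tr}GT=\|AT\|_1 .$$

Since $\sum\|\theta_i\|^2=1$, we get $\|BT\|_1\le\sum\|B\theta_i\|\|\theta_i\|\le\|AT\|_1+\omega$. So $\rho\le\omega$. □

*Proof of Theorem 4.* Write $\Lambda=\Lambda_p$. As in Corollary 1, we may assume that $\Lambda$ is bounded. Fix $0<\varepsilon<1$. Below, $K$ denotes constants depending only on $\varepsilon$ and $p$.

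*Step 1: the function $J_p$.* For $t>0$ and $r\ge1$,

$$t^2(1-t^2)\le J_p(t)\le\min(t^2,2),\qquad J_p(t)\le J_p(rt)\le r^2J_p(t),\qquad \lim_{t\to\infty}J_p(t)=2. \tag{19}$$

The upper bound $\min(t^2,2)$ comes from $v=0$ and $v(y)=y$. The lower bound comes from the uniform prior on $\pm t$, whose quadratic Bayes risk is $t^2(1-\mathbf E\tanh(t^2+t\xi))\ge t^2(1-t^2)$. For the scaling inequality, put $\tilde v(y)=r\,\mathbf Ev(y/r+\sqrt{1-r^{-2}}\,\xi)$. Jensen's inequality gives $J(\tilde v,r\theta)\le r^2J(v,\theta)$.

Let $q$ be the marginal density of $Y=\theta+\xi$ under a prior $\pi$. The infimum defining $J(\pi)$ is attained in the Sobolev space $H^1(q)$. By density it is unchanged if $v$ is restricted to $C_c^\infty$.

Now let $\pi$ have a smooth compactly supported density with Fisher information $I<1/2$. Let $v\in C_c^\infty$ have $\int J(v,\theta)d\pi\le2$. Integration by parts in $\theta$ and in $\xi$ gives $|1-\mathbf Ev'(Y)|\le\sqrt{2I}$ and $\mathbf Ev'(Y)=\mathbf E(v(Y)-\theta)\xi$. Hence $J(\pi)\ge2(1-\sqrt{2I})^2$, which proves the limit in (19).

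By (19), $J_p$ is continuous and $J_p(t)\ge\frac14\min(t,1)^2$. For $p<\infty$ it is concave in $t^p$, because $J(\pi)$ is concave in $\pi$.

*Step 2: upper bound.* Call the following functions *envelopes*.

- For $p<\infty$ and $c\ge0$: $\ e(\theta)=\sup_t\{J_p(t)-c|t|^p\}+c|\theta|^p$.
- For $p=\infty$ and $\tau>0$: $\ e(\theta)=J_\infty(\tau)$ if $|\theta|\le\tau$, and $e(\theta)=\infty$ otherwise.

Each satisfies $0<e(0)\le2$ and $J(\pi)\le\int e\,d\pi$.

For the indices with $h_k>0$ there are envelopes $e_k$ such that $\sum h_k^2e_k(\theta_k)\le\Lambda^2$ on $\Theta_p$. For $p=\infty$, take $\tau=\tau_k$. For $p<\infty$, the supremum of $\sum h_k^2J_p(t_k)$ under $\sum|t_k/\tau_k|^p\le x$ is finite, concave and nondecreasing in $x$. Let $\lambda\ge0$ be a supergradient at $x=1$, and take $c=\lambda/(h_k^2\tau_k^p)$ for $e_k$. Then $\sum h_k^2e_k(0)\le\Lambda^2-\lambda$, which gives the assertion.

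We claim that for every envelope there is a smooth $v$ with

$$J(v,\cdot)\le(1+\varepsilon)e,\qquad \sup v'^2\le Ke(0).$$

By (19), $v(y)=y$ works for small $c$ or large $\tau$. The choice $v=0$ works for large $c$ or small $\tau$. Indeed, $\theta^2\le(1+\varepsilon)J_p(\theta)\le(1+\varepsilon)e(\theta)$ near the origin, and away from it $\theta^2\le e(\theta)$, since $p>2$.

The remaining $c$ or $\tau$ lie in a compact subset of $(0,\infty)$. By continuity it suffices to treat finitely many of them, with a smaller $\varepsilon$. For a fixed envelope and $v\in C_c^\infty$, the ratio $J(v,\cdot)/e$ is continuous on $[-\tau,\tau]$, or on $[-\infty,\infty]$ with value zero at infinity. By the minimax theorem [8], with $\gamma$ running over the probability measures on this compact space,

$$\inf_v\max_\theta\frac{J(v,\theta)}{e(\theta)}=\max_\gamma\inf_v\int\frac{J(v,\theta)}{e(\theta)}\,d\gamma\le1 .$$

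The last inequality is $J(\pi)\le\int e\,d\pi$ for $d\pi$ proportional to $d\gamma/e$. This proves the claim.

Let $v_k$ correspond to $e_k$, and set $\tilde Z_k=Y_k+h_kv_k(Y_k)$. Then $\tilde Z_k-(1+h_k)\theta_k=\xi_k-F_k(\xi_k)$, where $F_k(x)=h_k(\theta_k-v_k(\theta_k+x))$. Lemma 1 applies, because we may take $\nu_k^2=Kh_k^2e_k(0)$, and

$$\sigma^2=\sum h_k^2J(v_k,\theta_k)\le(1+\varepsilon)\Lambda^2,\qquad b_k^2\le2\mathbf EF_k^2+2\nu_k^2 .$$

Therefore $\limsup\delta/\Psi(\Lambda)\le\sqrt{1+\varepsilon}$.

*Step 3: scalar functions satisfying (10).* Let $\pi$ have compact support, and let $\mu(y)=y+q'(y)/q(y)$ be the posterior mean. It is bounded and nondecreasing. For a weight $w\ge0$, put

$$s_w(\theta,z)=\int_0^z(\theta-\mu(x))w(x)\,dx-c_w(\theta),$$

where $c_w$ is chosen so that $\mathbf E[s_w(\theta,Y)\mid\theta]=0$.

Let $\lambda\ge0$ satisfy $\lambda\sup w\le1$, and put $\chi(x)=y+\lambda\int_y^xw$. Since $\log\mathbf E[e^{a\theta}\mid Y=y]=\int_y^{y+a}\mu$, we have

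$$\log\mathbf E\big[e^{\lambda(s_w(\theta,z)-s_w(\theta,y))}\,\big|\,Y=y\big]=\lambda\int_y^z\big(\mu(\chi(x))-\mu(x)\big)w(x)\,dx\le0 .$$

The inequality holds because $\chi(x)$ lies between $y$ and $x$.

We next choose $w$. The minimizer $v$ for $J(\pi)$ is smooth and satisfies the Euler equation $(qv')'=q(v-\mu)$, that is,

$$v''+(\mu-y)v'=v-\mu . \tag{20}$$

Both $qv'$ and its derivative are integrable, so $qv'$ vanishes at infinity.

We claim that $v'\ge0$. On a maximal interval where $v'<0$, the function $v-\mu$ decreases. So $(qv')'$ can change sign there only from plus to minus. As $qv'$ vanishes at both ends, it is nonnegative on the interval, a contradiction.

By (20), the derivative in $z$ of $(\theta-v(z))(z-\theta)+v'(z)$ is $(\theta-\mu(z))(1+v'(z))$. Thus for $w=1+v'$ we have $s_w(\theta,Y)=(\theta-v(Y))\xi+v'(Y)$. Gaussian integration by parts gives

$$\mathbf Es_w^2=J(\pi),\qquad \mathbf E[s_w\theta\xi]=\mathbf E\,\theta(\theta-v(Y))=J(\pi).$$

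The last equality uses the stationarity relation $\mathbf E[(v-\theta)v+v'^2]=0$. By the Gaussian Poincaré inequality, $s_{\min(w,M)}\to s_w$ in $L_2$ as $M\to\infty$. So bounded weights bring $2\mathbf E[s_w\theta\xi]-\mathbf Es_w^2$ arbitrarily close to $J(\pi)$.

Compactly supported priors suffice in (13). To see this, let $\pi_M$ be $\pi$ conditioned on $[-M,M]$; this does not increase the $L_p$ norm. The minimizers for $\pi_M$ are bounded in $H^1_{\rm loc}$. Passing to a weak limit and using lower semicontinuity gives $\liminf J(\pi_M)\ge J(\pi)$.

It follows that for every $t>0$ there are a prior and a weight such that

$$\|\theta\|_{L_p(\pi)}\le t,\quad |\theta|\le K\min(t,1),\quad 0\le w\le K,\quad 2\mathbf E[s_w\theta\xi]-\mathbf Es_w^2\ge(1-\varepsilon)J_p(t). \tag{21}$$

For $t^2\ge\varepsilon$, finitely many of the pairs just constructed suffice, because $J_p$ is continuous, nondecreasing and bounded. For $t^2<\varepsilon$, take the uniform prior on $\pm t$ and $w=1$. Then $\mathbf E[s_w\theta\xi]=\mathbf E(\theta-\mu(Y))^2\ge t^2(1-t^2)$, and $\mathbf Es_w^2\le\mathbf E(\theta-\mu(Y))^2$ by the Poincaré inequality.

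*Step 4: lower bound.* Choose a finitely supported $t\in\Theta_p$, $t_k\ge0$, with $\sum h_k^2J_p(t_k)\ge(1-\varepsilon)\Lambda^2$.

If $p<\infty$, modify it as follows. First delete the coordinates with $(t_k/\tau_k)^p>h/\Lambda$. There are at most $\Lambda/h$ of them, and they contribute at most $2h\Lambda=o(\Lambda^2)$. Then multiply $t$ by $1-\varepsilon$. By (19), in all cases

$$\sum h_k^2J_p(t_k)\ge\big((1-\varepsilon)^3-o(1)\big)\Lambda^2 .$$

Let the $\theta_k$ be independent, with the priors (21) for $t_k$, and let $s_k$ be the corresponding functions. Where $t_k=0$, set $\theta_k=0$ and discard the coordinate. For $p=\infty$ the prior is concentrated on $\Theta_p$. For $p<\infty$ the sum $\sum|\theta_k/\tau_k|^p$ has mean at most $1-\varepsilon$ and variance at most $K^ph/\Lambda$. So $\pi(\Theta_p)\to1$.

Put

$$S(\theta,z)=\Lambda^{-1}\sum h_ks_k(\theta_k,z_k),\qquad W=\Lambda^{-1}\sum h_k\theta_k\xi_k .$$

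The posterior is a product measure, so Step 3 gives (10) with $\kappa=Kh/\Lambda\to0$. The likelihood ratio in (8) satisfies $\log L=\Lambda W-\frac12\sum h_k^2\theta_k^2$.

Since $\sum h_k^2\min(t_k,1)^2\le4\Lambda^2$, the sum $\sum h_k^2\theta_k^2$ is always $O(\Lambda^2)$. Hence $\mathbf E(L-1)^2=O(\Lambda^2)$. The same sum has mean $\Lambda^2\mathbf EW^2$ and variance $O(h^2\Lambda^2)$.

Moreover $|s_k(\theta_k,Y_k)|\le2K^2\min(t_k,1)(1+|\xi_k|)$. By Lyapunov's theorem, $(S(\theta,Y),W)$ converges along subsequences to a centred normal pair $(S_0,W_0)$, together with its second moments. By (21),

$$2\mathbf ES_0W_0-\mathbf ES_0^2\ge(1-\varepsilon)^4 .$$

So all the assumptions of Lemma 2 hold, and its constant satisfies $c^2\ge2\mathbf ES_0W_0-\mathbf ES_0^2\ge(1-\varepsilon)^4$. Therefore $\liminf\delta/\Psi(\Lambda)\ge(1-\varepsilon)^2$. Letting $\varepsilon\to0$ here and in Step 2 proves the theorem. □
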